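\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathrm{T}}

\title{Population silence limits how accurately spikes can transmit\\ Gaussian subthreshold potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Schmutz showed that the subthreshold membrane potentials of a large population of Poisson neurons can be recovered from its spikes. How small can the error be if both the correlations and the decoder are chosen optimally? We answer this question for $N$ neurons observed over a fixed time window, with jointly Gaussian, centered, unit-variance potentials and a rectified power transfer function whose threshold is positive. The least mean squared error is of order $(\log N/(N\log\log N))^2$ for step functions, $1/(N\log\log N)$ for threshold-linear functions, and $\log N/(N\log\log N)$ for supralinear functions. In the last two cases we find the exact constant. The lower bounds come from the rare event that the whole population is silent. They are attained by populations with order $\log N/\log\log N$ latent variables, which may be constant or rotate deterministically during the window.
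\end{abstract}

A cortical neuron spends most of its time below threshold, and its own spikes say little about what its membrane potential does there \cite{PDL10}. A population can do much better. Building on \cite{SBG25}, Schmutz \cite{Sch25} considered $N$ Poisson neurons whose Gaussian potentials span a random subspace of dimension $P$. He proved that a linear readout of the spikes, with weights proportional to the covariances of the potentials, recovers the potentials when $P\to\infty$ and $P/N\to0$. His error bound is a variance of order $P/N$ plus a squared bias. For a step transfer function with threshold other than $\pm1$, the delta method shows that this squared bias is of order $1/P$, so the bound is at best of order $N^{-1/2}$.

This leaves open whether high dimension is a requirement of that particular readout or of subthreshold transmission itself, and how much accuracy is available beyond it. We determine the best accuracy that any Gaussian population and any decoder can reach. A growing dimension turns out to be unavoidable, but the dimension that is needed is only of order
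\[
L_N:=\frac{\log N}{\log\log N}.
\]

We call \emph{population} a centered, jointly Gaussian process $V=(V_i(t))$, $1\le i\le N$, $0\le t\le T$, with continuous paths and $\E V_i(t)^2=1$. Its correlations across neurons and across time are arbitrary. Given $V$, the spike trains $S_1,\dots,S_N$, written as sums of Dirac pulses, are independent Poisson processes with rates $\phi(V_i(t))$. The transfer function belongs to the rectified power family singled out in \cite{Sch25},
\begin{equation}\label{eq:phi}
\phi(v)=\rho\,[v-\theta]_+^\alpha,\qquad \rho>0,\quad \theta>0,\quad\alpha\ge0,
\end{equation}
where $\alpha=0$ stands for the step function $\rho\one\{v\ge\theta\}$. The condition $\theta>0$ says that a neuron is more often below threshold than above. A \emph{decoder} $\widehat V$ is any measurable function of all the spike times in $[0,T]$. It may depend on the law of $V$. We study
\begin{equation}\label{eq:error}
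\cE(V):=\inf_{\widehat V}\;\E\,\frac1{NT}\sum_{i=1}^N\int_0^T\big(\widehat V_i(t)-V_i(t)\big)^2\rd t,
\qquad \cE_N^*:=\inf_V\cE(V).
\end{equation}
For potentials that are constant over the window, this is the error criterion of \cite{Sch25} with bin size $T$. In general \cite{Sch25} compares bin averages. We compare trajectories because, once the dynamics can be chosen freely, an oscillation of period $T$ makes every bin average zero.

Our upper bounds use the ensemble of \cite{Sch25} with its variances normalized to one. Let $\xi_1,\dots,\xi_N$ be independent and uniform on the sphere of radius $\sqrt P$ in $\R^P$. Let $X\sim\mathcal N(0,I_P)$ be independent of them, and let $R(t)$ be any deterministic continuous path of orthogonal matrices. Given $\xi=(\xi_i)$, the \emph{spherical population} is
\begin{equation}\label{eq:spherical}
V_i(t):=\frac1{\sqrt P}\,\xi_i^\T R(t)X.
\end{equation}
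Its equal-time covariances are $C^{N,P}_{i,j}=\xi_i^\T\xi_j/P$. The choice $R(t)=I_P$ gives constant potentials. The choice $R(t)=e^{tA}$, with $A$ skew-symmetric, gives stationary potentials that mix oscillations at any $\lfloor P/2\rfloor$ prescribed frequencies.

Write $\gamma$ for the standard normal density and $\nu:=\max\{1,2/(1+\alpha)\}$. For $\alpha>1$, the mean Fisher information of one neuron per unit time is finite:
\[
J:=\int_\theta^\infty\frac{\phi'(v)^2}{\phi(v)}\gamma(v)\,\rd v=\rho\alpha^2\int_\theta^\infty(v-\theta)^{\alpha-2}\gamma(v)\,\rd v .
\]
Throughout, $c$ and $C$ denote positive constants that depend only on $\rho,\theta,\alpha,T$, and $\asymp$ means equality up to such constants.

\begin{theorem}\label{thm:main}
Let $\phi$ be as in Eq.~\eqref{eq:phi} and fix $T>0$. As $N\to\infty$,
\begin{align*}
\cE_N^*&\asymp\left(\frac{\log N}{N\log\log N}\right)^{2/(1+\alpha)} &&\text{if }0\le\alpha<1,\\
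\cE_N^*&\sim\frac{4}{\rho T\gamma(\theta)}\cdot\frac1{N\log\log N} &&\text{if }\alpha=1,\\
\cE_N^*&\sim\frac2{JT}\cdot\frac{\log N}{N\log\log N} &&\text{if }\alpha>1.
\end{align*}
Moreover, fix $0<\varepsilon<1/8$ and take a spherical population with $P=\lceil(2\nu+\varepsilon)L_N\rceil$ and any $R$. The average of $\cE(V)$ over $\xi$ is $O(\cE_N^*)$ if $\alpha<1$, and at most $(1+C\varepsilon+o(1))\,\cE_N^*$ if $\alpha\ge1$.
\end{theorem}

The theorem balances two costs. Every mode of fluctuation has to be estimated from noisy spikes, and for $\alpha>1$ each large mode adds at least about $1/(NJT)$ to the error. This favors few modes. But a population with only $P$ modes lies entirely below threshold with probability at least $(c/P)^{P/2}$, however many neurons it contains, and the decoder then receives nothing. Making this probability as small as $N^{-\nu}$ takes $P\ge(2\nu-o(1))L_N$. The lower bound shows that no other spectrum, and no temporal structure, evades this tradeoff.

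The assumption $\theta>0$ is essential. Suppose instead that $\theta<0$ and $\alpha>1$, and give half of the neurons the potential $X_1$ and the other half $-X_1$. The difference between the two mean firing rates estimates $\phi(X_1)-\phi(-X_1)$ with mean squared error $O(1/N)$. This function of $X_1$ has slope at least $\phi'(0)>0$, so inverting it gives an error $O(1/N)$, without the factor $L_N$.

For supralinear neurons, the optimal order is reached by a small change to the readout of \cite{Sch25}. Let $\mu(r):=\E\,\phi(r\xi_{1,1})$, and let $\bar n$ be the observed firing rate, averaged over neurons and over the window. Let $\widehat r$ be the smallest minimizer of $|\mu(r)-\bar n|$ over $0\le r\le\sqrt P$. Define the \emph{gain-controlled readout}
\begin{equation}\label{eq:gain}
\widehat V_i(t):=\xi_i^\T R(t)\,y,\qquad y:=\widehat r\,\frac{\bar b}{\|\bar b\|},\qquad \bar b:=\frac1{NT}\sum_{j=1}^N\int_0^TR(t)^\T\xi_j\,S_j(t)\,\rd t,
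\end{equation}
with $y=0$ if $\bar b=0$. When $R(t)=I_P$, this is the covariance-weighted sum $\sum_jC^{N,P}_{i,j}\int S_j$, diagonal term included, multiplied by one activity-dependent gain shared by all postsynaptic neurons.

\begin{theorem}\label{thm:gain}
Let $\phi$ be as in Eq.~\eqref{eq:phi} and consider a spherical population with $8\le P\le N$. Averaged over $\xi$, the error of the readout \eqref{eq:gain} is at most
\[
C\,\frac PN+\Big(\frac CP\Big)^{P/2}.
\]
Every decoder has error at least $(c/P)^{P/2}$. If $\alpha>1$, every decoder has averaged error at least $cP/N+(c/P)^{P/2}$.
\end{theorem}

A single gain therefore replaces the bias of the linear readout by a superexponentially small term. For $\alpha>1$, both conditions of \cite{Sch25}, $P\to\infty$ and $P/N\to0$, are necessary in this ensemble whatever the decoder.

The proofs are given in Appendices~\ref{app:A} and~\ref{app:B}, and several of their ingredients are known. In fixed dimension, the exponent $2/(1+\alpha)$ and the logarithmic gain at $\alpha=1$ are familiar from nonregular estimation \cite{IH81,Smi85}. Squared errors of order $N^{-2}$ are familiar from quantized measurements \cite{JLBB13,PW16}. The direction estimate in Eq.~\eqref{eq:gain} is a spike-triggered average \cite{Chi01}, and estimating a norm from the fraction of threshold crossings is due to Knudson, Saab and Ward \cite{KSW16}, who assume that the signal lies in a known annulus. That rare large errors can govern the design of a population code was emphasized in \cite{BRP02}. Lower bounds over all encoding matrices were proved in \cite{SKHM23} for a given Gaussian source, odd nonlinearities and linear decoders. In these works the signal dimension is part of the data of the problem. Here the potentials are themselves the signal, and the optimization covers their whole law together with all nonlinear decoders.

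The model is narrower than that of \cite{Sch25} in three respects. The transfer function has the form \eqref{eq:phi}, the variances are exactly rather than approximately one, and the potentials are Gaussian jointly in time rather than only at each time. The lower bound of Theorem~\ref{thm:main} covers potentials that are continually driven by fresh noise, but we do not claim that such potentials attain it. For $\alpha\ge1$ the optimal constant is approached by an explicit decoder, namely Eq.~\eqref{eq:gain} followed by one correction step. For $\alpha<1$ we use a general estimator of Le Cam and Birg\'e, with no claim of computational efficiency, and the exact constant remains open.

\appendix
\section{Proof of the theorems}\label{app:A}

Rescaling time, we take $T=1$; this replaces $\rho$ by $\rho T$ and $J$ by $JT$. We set
\[
J_N:=J\quad\text{if }\alpha>1,\qquad J_N:=\tfrac12\rho\gamma(\theta)\log N\quad\text{if }\alpha=1,
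\]
so that for $\alpha\ge1$ Theorem~\ref{thm:main} reads $\cE_N^*\sim2L_N/(NJ_N)$. Lemmas are stated where they are needed and proved in Appendix~\ref{app:B}.

We view a population as a Gaussian function of $a=(i,t)\in\{1,\dots,N\}\times[0,1]$, and write $\int\rd a$ for the sum over $i$ and the integral over $t$. This measure has total mass $N$, and $N\cE(V)=\inf\E\|\widehat V-V\|^2$ in the corresponding $L^2$ norm. Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of the covariance operator, with orthonormal eigenfunctions $e_k$. The Karhunen--Lo\`eve expansion and Mercer's theorem give
\begin{equation}\label{eq:KL}
V=\sum_k\sqrt{\lambda_k}\,\zeta_ke_k,\qquad\sum_k\lambda_ke_k(a)^2=1,\qquad\sum_k\lambda_k=N,
\end{equation}
where the $\zeta_k$ are independent standard normal variables. We write $\tau_d:=\sum_{k>d}\lambda_k$, and $\zeta$ for a generic standard normal variable.

\subsection*{A population with few modes is too often silent:}

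\begin{lemma}\label{lem:silence}
For every population and every $d\ge1$,
\[
\cE(V)\ge\Big(1-\frac{\tau_d}N\Big)e^{-C\tau_d}\Big(\frac cd\Big)^{d/2}.
\]
\end{lemma}

Since $L_N\log L_N\sim\log N$, the lemma has the following consequence for each fixed $\beta>0$:
\begin{equation}\label{eq:silence}
\text{if }d=\lceil\beta L_N\rceil\text{ and }\tau_d=o(\log N),\text{ then }\cE(V)\ge N^{-\beta/2-o(1)}.
\end{equation}

\subsection*{A population with many modes pays for each of them:}

\begin{lemma}\label{lem:regular}
Let $\alpha\ge1$ and fix $K\ge1$. Let $d$ be the number of eigenvalues larger than $K/J_N$. There is $c_K>0$ such that, as $N\to\infty$ and uniformly over populations,
\[
N\cE(V)\ge\frac{(1-o(1))\,d}{(1+1/K)J_N}+c_K\tau_d.
\]
If $\alpha>1$, then also $N\cE(V)\ge\sum_k\lambda_k/(1+J\lambda_k)$ for every $N$.
\end{lemma}

Let $\alpha\ge1$ and $0<\eta<1$. Suppose that for infinitely many $N$ some population has $\cE(V)\le(2-\eta)L_N/(NJ_N)$. Choose $K$ and $\beta$ with $(2-\eta)(1+1/K)<\beta<2$. For large $N$, Lemma~\ref{lem:regular} gives $d\le\beta L_N$ and $\tau_d=O(L_N)$. Hence $\tau_{\lceil\beta L_N\rceil}=o(\log N)$, and \eqref{eq:silence} gives $\cE(V)\ge N^{-\beta/2-o(1)}$. This contradicts the assumed bound because $\beta<2$. Therefore $\cE_N^*\ge(2-o(1))L_N/(NJ_N)$.

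For $\alpha<1$, the modes have to be treated jointly.

\begin{lemma}\label{lem:singular}
Let $0\le\alpha<1$. There is $c_0>0$ such that the following holds for every population and every $d\ge1$. If $s:=(c_0d/N)^{1/(1+\alpha)}$ and $\tau_d>Ns^2$, then $\cE(V)\ge s^2/2$.
\end{lemma}

Take $d=\lceil L_N\rceil$, so that $Ns^2\to0$. If $\tau_d\le Ns^2$, then \eqref{eq:silence} gives $\cE(V)\ge N^{-1/2-o(1)}$, which exceeds $s^2/2$ for large $N$. Otherwise Lemma~\ref{lem:singular} applies. In both cases $\cE(V)\ge c(L_N/N)^{2/(1+\alpha)}$. This completes the lower bounds of Theorem~\ref{thm:main}.

\subsection*{The gain-controlled readout is accurate unless the latent norm is extreme:}

Consider a spherical population with $P\ge8$. Put
\[
x:=X/\sqrt P,\qquad r:=\|x\|,\qquad\xi_j(t):=R(t)^\T\xi_j,\qquad\cI:=\{u:8\theta/\sqrt P\le u\le\sqrt P\}.
\]
Then $V_j(t)=\xi_j(t)^\T x$, and $\xi_j(t)$ is uniform on the sphere for each $t$. Given $x$, the pairs $(\xi_j,S_j)$ are i.i.d. We call their law $Q_x$ and write $\E_x$ for expectation given $x$.

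An estimate $\widehat x$ yields the decoder $\widehat V_j(t)=\xi_j(t)^\T\widehat x$. Its error, averaged over $\xi$, is at most
\begin{equation}\label{eq:transfer}
\E\big[\|\Sigma\|\,\|\widehat x-x\|^2\big],\qquad\Sigma:=\frac1N\sum_j\xi_j\xi_j^\T .
\end{equation}
The operator norm $\|\Sigma\|$ is always at most $P$. By \cite[Theorems 3.4.6 and 4.6.1]{Ver18},
\begin{equation}\label{eq:Sigma}
\Prob\Big(\|\Sigma\|^{1/2}>1+C(\sqrt P+u)/\sqrt N\Big)\le2e^{-u^2},\qquad u\ge0.
\end{equation}

The symbol $\Lambda=\Lambda(r)$ denotes a function of the form $\exp(C(r+r^{-2}))$, where $C$ may change from line to line. Such functions absorb constants and fixed powers of $r$ and $1/r$.

\begin{lemma}\label{lem:radius}
For each such function, $\sup_{P\ge8}\E[\Lambda(r)\one\{r\in\cI\}]<\infty$. Moreover,
\[
\E\big[(P+r^2)\one\{r\notin\cI\}\big]\le(C/P)^{P/2}.
\]
\end{lemma}

\begin{lemma}\label{lem:pilot}
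Let $y$ be computed as in Eq.~\eqref{eq:gain} from $m$ neurons. If $r\in\cI$, then for every $q\ge2$,
\[
\big(\E_x\|y-x\|^q\big)^{1/q}\le C_q\,\Lambda(r)\sqrt{P/m}.
\]
\end{lemma}

We can now prove Theorem~\ref{thm:gain}. Since $P\le N$, Eq.~\eqref{eq:Sigma} gives $\E\|\Sigma\|^2\le C$. For $r\in\cI$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:pilot} with $q=4$ give $\E_x[\|\Sigma\|\|y-x\|^2]\le\Lambda(r)P/N$. For $r\notin\cI$, the same quantity is at most $C(P+r^2)$, because $\|y\|\le\sqrt P$. Lemma~\ref{lem:radius} yields the upper bound.

For the lower bounds, note that $\tau_P=0$, so Lemma~\ref{lem:silence} gives $\cE(V)\ge(c/P)^{P/2}$. If $\alpha>1$, Lemma~\ref{lem:regular} and the Cauchy--Schwarz inequality give $\cE(V)\ge N/(N+J\sum_k\lambda_k^2)$. The sum $\sum_k\lambda_k^2$ is the integral of the squared covariance, so its mean over $\xi$ is at most $N+N(N-1)/P\le2N^2/P$. By Jensen's inequality, the mean of $\cE(V)$ is at least $1/(1+2JN/P)\ge cP/N$. Averaging the two lower bounds proves Theorem~\ref{thm:gain}.

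\subsection*{A second decoding stage reaches the lower bounds:}

Fix $0<\varepsilon<1/8$, and let $P=\lceil(2\nu+\varepsilon)L_N\rceil$ and $\delta_N:=N^{-1/2+\varepsilon}$. We compute $y$ from the first $\lceil\varepsilon N\rceil$ neurons, and refine it using the other $m\sim(1-\varepsilon)N$. In the next two lemmas $y$ is a fixed vector, and $\E_x$ refers to these $m$ neurons.

\begin{lemma}\label{lem:onestep}
Let $\alpha\ge1$. There is an estimator $\widehat x$, built from $y$ and the $m$ neurons, such that
\[
\E_x\|\widehat x-x\|^2\le\frac{(1+o(1))P}{(1-6\varepsilon)\,mJ_N},
\]
uniformly over all $x,y$ with $\|y-x\|\le\delta_N$ and $|\|y\|-1|\le2P^{-1/4}$.
\end{lemma}

\begin{lemma}\label{lem:birge}
Let $0\le\alpha<1$. For large $N$ there is an estimator $\widehat x$, built from $y$ and the $m$ neurons, such that $\E_x\|\widehat x-x\|^2\le\Lambda(r)(P/m)^{2/(1+\alpha)}$ whenever $r\in\cI$ and $\|y-x\|\le\delta_N$.
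\end{lemma}

For $\alpha<1$ we use the estimator of Lemma~\ref{lem:birge}. For $\alpha\ge1$ we use that of Lemma~\ref{lem:onestep} if $|\|y\|-1|\le2P^{-1/4}$, and keep $\widehat x=y$ otherwise. In all cases we then project $\widehat x$ onto the ball of radius $\sqrt P$, which cannot increase the error when $r\in\cI$. By Eq.~\eqref{eq:Sigma} with $u=N^{1/4}$, the quantity \eqref{eq:transfer} is at most $(1+o(1))\E\|\widehat x-x\|^2+CP^2e^{-\sqrt N}$. It therefore suffices to bound $\E\|\widehat x-x\|^2$.

Let $\mathcal G$ be the event that $r\in\cI$ and $\|y-x\|\le\delta_N$. On $\cI$ we have $\Lambda(r)\le e^{CP}=N^{o(1)}$. So Lemma~\ref{lem:pilot} with a fixed $q>3/\varepsilon$ and Markov's inequality give $\Prob(\|y-x\|>\delta_N\mid x)\le N^{-3}$ for $r\in\cI$ and large $N$. By Lemma~\ref{lem:radius}, the complement of $\mathcal G$ contributes at most
\[
2(C/P)^{P/2}+4PN^{-3}=N^{-\nu-\varepsilon/2+o(1)},
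\]
which is negligible compared with the claimed error $N^{-\nu+o(1)}$.

If $\alpha<1$, Lemmas~\ref{lem:birge} and~\ref{lem:radius} show that $\mathcal G$ contributes $O((P/N)^{2/(1+\alpha)})$, as required.

If $\alpha\ge1$, the second stage is skipped on $\mathcal G$ only when $|r-1|>P^{-1/4}$. This has probability at most $2e^{-c\sqrt P}$ \cite[Theorem 3.1.1]{Ver18}. By Lemmas~\ref{lem:pilot} and~\ref{lem:radius} and the Cauchy--Schwarz inequality, this case contributes at most
\[
\frac P{\varepsilon N}\,\E\big[\Lambda(r)\one\{r\in\cI,\ |r-1|>P^{-1/4}\}\big]\le\frac{CP}{\varepsilon N}\,e^{-c\sqrt P}=o\Big(\frac P{N\log N}\Big).
\]
Lemma~\ref{lem:onestep} covers the rest of $\mathcal G$. Altogether,
\[
\E\|\widehat x-x\|^2\le\frac{2+\varepsilon+o(1)}{(1-\varepsilon)(1-6\varepsilon)}\cdot\frac{L_N}{NJ_N}.
\]
For each $\alpha$, some realization of $\xi$ does at least as well as the average. Since $\varepsilon$ can be taken arbitrarily small, Theorem~\ref{thm:main} follows. \qed

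\section{Proofs of the lemmas}\label{app:B}

We write $g:=\sqrt\phi$. The \emph{affinity} of two laws is the integral of the geometric mean of their densities. For Poisson processes with intensities $f_1$ and $f_2$, the affinity and the Kullback--Leibler divergence are, respectively,
\begin{equation}\label{eq:poisson}
\exp\Big(-\frac12\int\big(\sqrt{f_1}-\sqrt{f_2}\big)^2\Big)\qquad\text{and}\qquad\int\Big(f_1\log\frac{f_1}{f_2}-f_1+f_2\Big).
\end{equation}
We also use that, for $0\le\beta\le1$, $w>0$ and $z\in\R$,
\begin{equation}\label{eq:power}
\big|[w+z]_+^\beta-w^\beta\big|\le w^{\beta-1}|z|.
\end{equation}
This follows by scaling from $|[u]_+^\beta-1|\le|u-1|$.

Finally, let $Z_1,Z_2$ be two coordinates of a uniform point on the sphere of radius $\sqrt P$. Their joint density is $p_2(z)=\frac{P-2}{2\pi P}[1-\|z\|^2/P]_+^{(P-4)/2}$. For $P\ge8$, this density and the density $p_1$ of $Z_1$ satisfy
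\begin{equation}\label{eq:density}
p_k(z)\le Ce^{-\|z\|^2/4}\ \text{ for all }z,\qquad p_k(z)\ge ce^{-\|z\|^2}\ \text{ for }\|z\|^2\le kP/4\qquad(k=1,2).
\end{equation}
For $k=2$, use $1-u\le e^{-u}$, and $1-u\ge e^{-2u}$ on $[0,1/2]$. For $k=1$, integrate over $z_2$, restricting to $|z_2|\le1$ for the lower bound. Also, $p_1\to\gamma$ locally uniformly as $P\to\infty$.

\subsection{Proof of Lemma~\ref{lem:silence}}

Split the expansion \eqref{eq:KL} as $V=V^{(1)}+V^{(2)}$, where $V^{(1)}$ contains the first $d$ terms. Let $B$ be the event that $|\zeta_k|\le\theta/(2\sqrt d)$ for all $k\le d$. On $B$, the Cauchy--Schwarz inequality and \eqref{eq:KL} give $|V^{(1)}(a)|\le\theta/2$ for all $a$.

The remainder $V^{(2)}$ is independent of $\zeta_1,\dots,\zeta_d$. Its variance $s(a)^2$ is at most one and has integral $\tau_d$. Since $\phi(\theta/2+u)\le\rho|u|^\alpha(2u/\theta)^2$ for all $u$, we have $\E\phi(\theta/2+V^{(2)}(a))\le Cs(a)^2$. Hence, on $B$, Jensen's inequality gives
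\[
\Prob(\text{no spikes}\mid\zeta_1,\dots,\zeta_d)\ge\E\exp\Big(-\int\phi\big(\theta/2+V^{(2)}(a)\big)\rd a\Big)\ge e^{-C\tau_d}.
\]
When there are no spikes, the decoder returns a fixed function, with coordinates $v_k$ along the $e_k$. By Bessel's inequality and the symmetry of $B$,
\[
\E\|\widehat V-V\|^2\ge e^{-C\tau_d}\sum_{k\le d}\E\big[\one_B(\sqrt{\lambda_k}\zeta_k-v_k)^2\big]\ge e^{-C\tau_d}(N-\tau_d)\,\E[\one_B\zeta_1^2].
\]
To conclude, bound the Gaussian density from below on the cube:
\[
\E[\one_B\zeta_1^2]\ge(2\pi)^{-d/2}e^{-\theta^2/8}\Big(\frac\theta{\sqrt d}\Big)^d\frac{\theta^2}{12d}\ge\Big(\frac cd\Big)^{d/2}.
\]

\subsection{Proof of Lemma~\ref{lem:regular}}

We use the shift argument of Weiss and Weinstein \cite{WW85}, which does not need finite Fisher information. Fix $k$ with $\lambda:=\lambda_k>0$, and put $Y:=\langle V,e_k\rangle$. Let $D_k$ be the least mean squared error for estimating $Y$ from $O:=(V-Ye_k,S)$. By Bessel's inequality, $N\cE(V)\ge\sum_kD_k$.

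The pair $(Y,O)$ has a density $f(u,o)^2$ with respect to the product of Lebesgue measure, the law of $V-Ye_k$, and the law of a unit-rate Poisson process. Let $A(\delta):=\int f(u,o)f(u+\delta,o)$. For any estimator $\widehat Y$ with finite error, a change of variable gives
\[
\int\big(\widehat Y(o)-u\big)f(u,o)\big[f(u+\delta,o)-f(u-\delta,o)\big]=\delta A(\delta).
\]
By the Cauchy--Schwarz inequality, $2D_k(1-A(2\delta))\ge\delta^2A(\delta)^2$. Define
\[
\omega(s):=\E\big(g(\zeta+s/2)-g(\zeta-s/2)\big)^2,\qquad F(\delta):=\frac4{\delta^2}\int\omega(\delta e_k(a))\,\rd a.
\]
The density $\pi$ of $Y$ satisfies $\sqrt{\pi(u+\delta/2)\pi(u-\delta/2)}=e^{-\delta^2/(8\lambda)}\pi(u)$. Using \eqref{eq:poisson}, Jensen's inequality and $V(a)\sim\mathcal N(0,1)$, we obtain
\[
A(\delta)=e^{-\delta^2/(8\lambda)}\,\E\exp\Big(-\frac12\int\big(g(V+\tfrac\delta2e_k)-g(V-\tfrac\delta2e_k)\big)^2\rd a\Big)\ge e^{-\delta^2(1/\lambda+F(\delta))/8}.
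\]
Since $1-e^{-u}\le\min\{u,1\}$, it follows that for all $\delta>0$,
\begin{equation}\label{eq:WW}
D_k\ge e^{-\delta^2(1/\lambda+F(\delta))/4}\,\max\Big\{\frac1{1/\lambda+F(2\delta)},\ \frac{\delta^2}2\Big\}.
\end{equation}

\emph{The case $\alpha>1$.} The function $g$ is locally absolutely continuous, and $4g'^2=\phi'^2/\phi$ above threshold. By the Cauchy--Schwarz inequality and dominated convergence,
\[
\omega(s)\le s^2\sup_{|u|\le|s|/2}\int g'(v)^2\gamma(v-u)\,\rd v=s^2\big(J/4+o(1)\big)\qquad(s\to0).
\]
The function $e_k$ is bounded, by \eqref{eq:KL}. Letting $\delta\to0$ in \eqref{eq:WW} thus gives $D_k\ge\lambda/(1+J\lambda)$. This is at least $1/((1+1/K)J)$ if $\lambda>K/J$, and at least $\lambda/(1+K)$ otherwise. Both claims follow.

\emph{The case $\alpha=1$.} The function $\omega$ is even. Let $0<s\le1$ and $w:=\zeta-s/2-\theta$. The quantity $([w+s]_+^{1/2}-[w]_+^{1/2})^2$ vanishes for $w<-s$, is at most $s$ everywhere, and is at most $s^2/(4w)$ for $w>s$. As $\gamma$ decreases on $[\theta,\infty)$,
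\[
\omega(s)\le\tfrac14\rho\gamma(\theta)s^2\log(1/s)+Cs^2.
\]
For $s>1$ we have $\omega(s)\le\rho s\le\rho s^2$. So $\omega(s)\le\frac18\rho\gamma(\theta)s^2\log(1+s^{-2})+Cs^2$ for all $s\neq0$. The function $u\mapsto u\log(1+1/u)$ is increasing and concave, and $e_k^2$ has average $1/N$. Jensen's inequality gives
\[
F(\delta)\le\bar F(\delta):=\tfrac12\rho\gamma(\theta)\log(1+N/\delta^2)+C,
\]
and $\delta^2\bar F(\delta)$ is increasing in $\delta$.

If $\lambda>K/J_N$, take $\delta=1/J_N$. Then $\bar F(\delta)\sim\bar F(2\delta)\sim J_N$, the exponential in \eqref{eq:WW} tends to one, and $D_k\ge(1-o(1))/((1+1/K)J_N)$. If $\lambda\le K/J_N$, take $\delta=\sqrt\lambda$. For large $N$ we have $\delta^2\bar F(\delta)\le(K/J_N)\bar F(\sqrt{K/J_N})\le2K$, so $D_k\ge\frac12e^{-(1+2K)/4}\lambda$. Summing over $k$ completes the proof.

\subsection{Proof of Lemma~\ref{lem:singular}}

We reveal all of $V$ to the decoder except a small Gaussian perturbation, and show that the spikes carry too little information to recover that perturbation.

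Let $\delta^2:=Ns^2/d$. There are finitely many indices $k$ and numbers $0<\sigma_k^2\le\min\{\lambda_k,\delta^2\}$ with $\sum_k\sigma_k^2=Ns^2$. Indeed, if $\lambda_d\ge\delta^2$, take $\sigma_k=\delta$ for $k\le d$. Otherwise, the eigenvalues of index $k>d$ are all smaller than $\delta^2$, and their sum exceeds $Ns^2$.

We may therefore realize $V$ as $V'+U$, where $U=\sum_kU_ke_k$, $U_k\sim\mathcal N(0,\sigma_k^2)$, $V'$ is Gaussian, and $V'$ and the $U_k$ are independent. The variance $s(a)^2$ of $U(a)$ is at most one and has integral $Ns^2$. Let $I:=I(U;S\mid V')$ be the conditional mutual information.

\emph{Upper bound on $I$.} Mutual information is at most the mean divergence from any reference law. Given $V'$, take as reference the Poisson process with intensity $\E[\phi(V(a))\mid V']$. By \eqref{eq:poisson},
\begin{equation}\label{eq:MI}
I\le\rho\int s(a)^\alpha\,\E\,\Psi\Big(\frac{V'(a)-\theta}{s(a)}\Big)\rd a,\qquad\Psi(w):=\E\Big[Y_w\log\frac{Y_w}{\E Y_w}\Big],\quad Y_w:=[w+\zeta]_+^\alpha,
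\end{equation}
where points with $s(a)=0$ contribute nothing.

The nonnegative function $\Psi$ is bounded and integrable. For $w\le1$, use $\Psi(w)\le\E Y_w^2+\sqrt{\E Y_w}$, which has Gaussian decay as $w\to-\infty$. For $w\ge1$, note that $\Psi(w)$ is the minimum over $b>0$ of $\E[Y_w\log(Y_w/b)-Y_w+b]$, and that this expectation is at most $\E(Y_w-b)^2/b$. With $b=w^\alpha$, Eq.~\eqref{eq:power} gives $\Psi(w)\le w^{\alpha-2}$, which is integrable because $\alpha<1$.

If $s(a)^2\le1/2$, the density of $V'(a)$ is at most one, so the expectation in \eqref{eq:MI} is at most $s(a)\int\Psi$. If $s(a)^2>1/2$, it is at most $\sup\Psi\le Cs(a)$. Since $1+\alpha\le2$, Jensen's inequality gives
\[
I\le C\int s(a)^{1+\alpha}\rd a\le CNs^{1+\alpha}=Cc_0d.
\]
We choose $c_0$ so that $I\le d/4$.

\emph{Lower bound on $I$.} Let $D_k\le\sigma_k^2$ be the least mean squared error for estimating $U_k$ from $(S,V')$. Independence and the Gaussian rate--distortion bound \cite{PoW25} give
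\[
I\ge\sum_kI(U_k;S,V')\ge\frac12\sum_k\log\frac{\sigma_k^2}{D_k}\ge\frac12\sum_k\Big(1-\frac{D_k}{\sigma_k^2}\Big)\ge\frac1{2\delta^2}\sum_k(\sigma_k^2-D_k).
\]
Hence $\sum_kD_k\ge Ns^2-2\delta^2I\ge Ns^2/2$. Any decoder gives an estimator $\widehat V-V'$ of $U$ with the same error, so $N\cE(V)\ge\sum_kD_k$, and the lemma follows.

\subsection{Proof of Lemma~\ref{lem:radius}}

The variable $Pr^2$ is chi-squared with $P$ degrees of freedom. For $u>0$,
\begin{equation}\label{eq:smallball}
\Prob(r\le u)\le e^{P/2}\,\E e^{-Pr^2/(2u^2)}=e^{P/2}(1+u^{-2})^{-P/2}\le(eu^2)^{P/2}.
\end{equation}
By Jensen's inequality, $\E e^{r^2/4}\le\sqrt2$, so $\E e^{2Cr}$ is bounded uniformly in $P$. Also,
\[
\E\big[e^{2C/r^2}\one\{r\in\cI\}\big]\le e^{2C/u^2}+e^{CP/(32\theta^2)}(eu^2)^{P/2},
\]
which is bounded uniformly in $P$ if $u$ is a small enough constant. The Cauchy--Schwarz inequality gives the first claim.

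For the second claim, \eqref{eq:smallball} shows that the event $r<8\theta/\sqrt P$ contributes at most $CP(64e\theta^2/P)^{P/2}$. On the event $r^2>P$ we have $P+r^2\le16e^{Pr^2/8}\le16e^{-P^2/8}e^{Pr^2/4}$, so this event contributes at most $16(2e^{-P/4})^{P/2}$. Both terms are at most $(C/P)^{P/2}$.

\subsection{Proof of Lemma~\ref{lem:pilot}}

By rotation invariance, $\E_x\bar n=\mu(r)$ and $\E_x\bar b=b(r)\,x/r$, where $b(r):=\E[Z_1\phi(rZ_1)]$. The spike count $n_j$ of neuron $j$ is mixed Poisson. By Jensen's inequality in time and \eqref{eq:density}, its $L^q$ norm is at most $C_q(1+r)^\alpha$. The $j$th summand of $\bar b$ has norm at most $\sqrt P\,n_j$.

For i.i.d.\ centered random vectors $W_j$ in a Hilbert space, symmetrization and the Khintchine--Kahane inequality \cite{LT91} give $\|m^{-1}\sum_{j\le m}W_j\|_{L^q}\le C_qm^{-1/2}\|W_1\|_{L^q}$. Therefore
\begin{equation}\label{eq:moments}
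\sqrt P\,\|\bar n-\mu(r)\|_{L^q}+\|\bar b-\E_x\bar b\|_{L^q}\le C_q\Lambda\sqrt{P/m}.
\end{equation}

The function $\mu$ is continuous and nondecreasing, and $\mu(r)=\int\Prob(rZ_1\ge v)\,\rd\phi(v)$. The measure $\rd\phi$ gives mass $\phi(2\theta)>0$ to $[\theta,2\theta]$. Let $v\in[\theta,2\theta]$ and $r/2\le r_1<r_2\le2r$. The interval $[v/r_2,v/r_1]$ has length at least $\theta(r_2-r_1)/(4r^2)$ and lies in $[0,4\theta/r]$. Since $r\in\cI$, we have $4\theta/r\le\sqrt P/2$, and \eqref{eq:density} gives $\mu(r_2)-\mu(r_1)\ge(r_2-r_1)/\Lambda$. By monotonicity and the definition of $\widehat r$,
\[
\min\{|\widehat r-r|,\,r/2\}\le\Lambda\,|\mu(\widehat r)-\mu(r)|\le2\Lambda\,|\bar n-\mu(r)|.
\]
Both $|\widehat r-r|$ and $r$ are at most $\sqrt P$, so the left-hand side is at least $|\widehat r-r|\,r/(2\sqrt P)$. Thus $|\widehat r-r|\le\Lambda\sqrt P\,|\bar n-\mu(r)|$.

In the same way, $b(r)\ge(2\theta/r)\,\phi(2\theta)\,\Prob(2\theta/r\le Z_1\le4\theta/r)\ge1/\Lambda$. Consequently,
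\[
\|y-x\|\le|\widehat r-r|+r\,\Big\|\frac{\bar b}{\|\bar b\|}-\frac xr\Big\|\le\Lambda\sqrt P\,|\bar n-\mu(r)|+\frac{2r}{b(r)}\,\|\bar b-\E_x\bar b\|,
\]
where $\bar b/\|\bar b\|$ is read as $0$ if $\bar b=0$. Eq.~\eqref{eq:moments} completes the proof.

\subsection{Proof of Lemma~\ref{lem:onestep}}

We take one Fisher scoring step from $y$, discarding the times at which a predicted potential is too close to threshold. Let $h:=N^{-1/2+3\varepsilon}$ and define
\[
\psi(v):=\frac\alpha{v-\theta}\one\{v>\theta+h\},\qquad w(v):=\psi(v)^2\phi(v),\qquad M:=\E\big[\xi_1\xi_1^\T w(\xi_1^\T y)\big].
\]
For $v>\theta+h$ we have $\psi=\phi'/\phi$ and $w=\psi\phi'$. With $v_j(t):=\xi_j(t)^\T y$, set
\[
\widehat x:=y+M^{-1}\frac1m\sum_j\int_0^1\xi_j(t)\,\psi(v_j(t))\big[S_j(t)-\phi(v_j(t))\big]\rd t.
\]

\emph{The matrix $M$.} Let $s:=\|y\|=1+o(1)$. By rotation invariance, $M$ has eigenvalue $M_\parallel=\E[Z_1^2w(sZ_1)]$ along $y$, and eigenvalue $M_\perp=\E[\frac{P-Z_1^2}{P-1}w(sZ_1)]$ on the orthogonal complement. The integral $\int w\gamma$ tends to $J$ if $\alpha>1$. If $\alpha=1$, it is asymptotic to $\rho\gamma(\theta)\log(1/h)=(1-6\varepsilon)J_N$.

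On each bounded interval, the density of $sZ_1$ is uniformly $(1+o(1))\gamma$, and $(P-Z_1^2)/(P-1)\to1$ uniformly. Moreover, $\int_K^\infty w\gamma\to0$ as $K\to\infty$, uniformly in $N$. Hence $M_\perp\ge(1-o(1))(1-6\varepsilon)J_N$. Since $w$ vanishes below $\theta$, we also have $M_\parallel\ge(\theta/s)^2\,\E w(sZ_1)\ge cM_\perp$. Therefore
\begin{equation}\label{eq:M}
\operatorname{tr}M^{-1}\le\frac{(1+o(1))P}{(1-6\varepsilon)J_N},\qquad\|M^{-1}\|\le C,\qquad\E w(sZ_1)\le C\log N,
\end{equation}
where the last bound comes from \eqref{eq:density}.

\emph{Linearization.} Let $\Delta_j(t):=\xi_j(t)^\T(x-y)$ and $\eta:=\sqrt PN^{-2\varepsilon}$. Then $|\Delta_j(t)|\le\sqrt P\delta_N=\eta h$, and $\eta\to0$. For $v>\theta+h$ and $|\Delta|\le\eta h$, the identity $\phi(v+\Delta)=\phi(v)(1+\Delta/(v-\theta))^\alpha$ gives
\begin{equation}\label{eq:taylor}
\phi(v+\Delta)=(1+O(\eta))\,\phi(v),\qquad\phi(v+\Delta)-\phi(v)=(1+O(\eta))\,\phi'(v)\Delta.
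\end{equation}
Write the $j$th integral in the definition of $\widehat x$ as $A_j+B_j$, with
\[
A_j:=\int_0^1\xi_j(t)\,\psi(v_j)\big[S_j-\phi(V_j)\big]\rd t,\qquad B_j:=\int_0^1\xi_j(t)\,\psi(v_j)\big[\phi(V_j)-\phi(v_j)\big]\rd t.
\]
The compensated Poisson integral $A_j$ is centered. By \eqref{eq:taylor}, its covariance is
\[
\E_x\big[\xi_1\xi_1^\T\psi(\xi_1^\T y)^2\phi(\xi_1^\T x)\big]\preceq(1+C\eta)M.
\]
Again by \eqref{eq:taylor}, $B_j=\int_0^1(1+O(\eta))\,\xi_j(t)w(v_j)\Delta_j\,\rd t$. Together with \eqref{eq:M}, this gives
\[
\|\E_xB_j-M(x-y)\|\le C\eta P\delta_N\log N=N^{-1/2-\varepsilon+o(1)}.
\]
Finally, $w(v_j)|\Delta_j|\le\alpha\eta\,\phi'(v_j)$ whenever $v_j>\theta+h$, and $v_j\le2\sqrt P$. Hence $\|B_j\|\le C\eta P^{\alpha/2}=N^{-2\varepsilon+o(1)}$.

Using bars for averages over the $m$ neurons, we have
\[
\widehat x-x=M^{-1}\bar A+M^{-1}(\bar B-\E_x\bar B)+M^{-1}\big(\E_x\bar B-M(x-y)\big).
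\]
The first term has mean square at most $(1+C\eta)\operatorname{tr}(M^{-1})/m$. The other two have $L^2$ norm at most $N^{-1/2-\varepsilon+o(1)}$, which is $o(\sqrt{P/(mJ_N)})$. The triangle inequality and \eqref{eq:M} prove the lemma.

\subsection{Proof of Lemma~\ref{lem:birge}}

Let $H$ be the Hellinger distance, normalized so that $1-H^2$ is the affinity. We use the following theorem of Le Cam and Birg\'e \cite{LeC73,Bir83}; see \cite[Chapter 32]{PoW25} for this local entropy form.

\begin{quote}
Let $\mathcal Q$ be a family of laws and let $D\ge1$. Suppose that, for every $\eta>0$, each Hellinger ball of radius $\eta$ in $\mathcal Q$ is covered by at most $e^D$ balls of radius $\eta/2$ centered in $\mathcal Q$. Then there is an estimator $\widehat Q\in\mathcal Q$, based on $m$ i.i.d.\ samples from an unknown $Q\in\mathcal Q$, such that $\Prob(H(\widehat Q,Q)>C_0u\sqrt{D/m})\le C_0e^{-u^2}$ for all $u\ge1$. The constant $C_0$ is universal.
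\end{quote}

Round $y$ to a nearest point $y'$ of the lattice $(\delta_N/\sqrt P)\mathbb Z^P$, so that only countably many families are involved. Let $B$ be the Euclidean ball of radius $2\delta_N$ about $y'$, and let $\mathcal Q:=\{Q_{x'}:x'\in B\}$. Under the hypotheses of the lemma, $x\in B$. For large $N$, all points of $B$ have norm in $[r/2,2r]$, and the diameter of $B$ is at most $\min\{r/2,P^{-1/2}\}$. We claim that for $x',x''\in B$ at distance $\delta$,
\begin{equation}\label{eq:hell}
\delta^{1+\alpha}/\Lambda\le H^2(Q_{x'},Q_{x''})\le\Lambda\,\delta^{1+\alpha}.
\end{equation}

First note that
\begin{equation}\label{eq:increment}
\big(g(v+\Delta)-g(v)\big)^2\le\rho\min\big\{|\Delta|^\alpha,\ \Delta^2|v-\theta|^{\alpha-2}\big\}.
\end{equation}
If $|v-\theta|\le|\Delta|$, this follows from the subadditivity of $u\mapsto u^{\alpha/2}$, and is immediate for $\alpha=0$. If $v-\theta>|\Delta|$, it follows from \eqref{eq:power}. In the remaining case the left-hand side is zero. By \eqref{eq:poisson},
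\[
H^2(Q_{x'},Q_{x''})=\E\Big[1-\exp\Big(-\frac12\int_0^1\big(g(\xi_1(t)^\T x'')-g(\xi_1(t)^\T x')\big)^2\rd t\Big)\Big].
\]
The integrand is at most $\rho$, by \eqref{eq:increment} and $\sqrt P\delta\le1$. Hence $H^2\asymp\Omega:=\E(g(\xi_1^\T x'')-g(\xi_1^\T x'))^2$. Choose coordinates in which
\[
\xi_1^\T x'=r'Z_1,\qquad\Delta:=\xi_1^\T(x''-x')=\delta(c_1Z_1+c_2Z_2),
\]
where $r'=\|x'\|$, $c_1^2+c_2^2=1$ and $c_2\ge0$.

\emph{Upper bound on $\Omega$.} We have $|\Delta|\le\delta(1+|Z_1|+|Z_2|)$. By \eqref{eq:density}, $\int(1+|z_1|+|z_2|)^2p_2(z)\,\rd z_2\le C$ for all $z_1$. So \eqref{eq:increment} gives
\[
\Omega\le C\int_\R\min\{\delta^\alpha,\ \delta^2|r'z_1-\theta|^{\alpha-2}\}\,\rd z_1\le C\delta^{1+\alpha}/r'.
\]

\emph{Lower bound on $\Omega$.} Put $u:=\theta/r'$, and choose $\sigma\in\{-1,1\}$ with $\sigma c_1\ge0$. Consider the rectangle of values of $(Z_1,Z_2)$ defined by
\[
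\sigma(\theta-r'Z_1)\in[\delta u/8,\ \delta u/4],\qquad\sigma Z_2\in[u/2,\ u].
\]
Since $\delta\le r'$, we have $Z_1\in[3u/4,5u/4]$ on this rectangle. Using $|c_1|+c_2\ge1$, we get $\sigma\Delta\ge\delta u/2$. Thus $r'Z_1$ and $r'Z_1+\Delta$ lie on opposite sides of $\theta$, each at distance at least $\delta u/8$. The squared increment of $g$ is therefore at least $\rho(\delta u/8)^\alpha$. The rectangle has area $\delta u^2/(16r')$, and on it $Z_1^2+Z_2^2\le3u^2\le12\theta^2/r^2\le P/2$. Eq.~\eqref{eq:density} now gives $\Omega\ge\delta^{1+\alpha}/\Lambda$, which proves \eqref{eq:hell}.

Fix the function $\Lambda$ in \eqref{eq:hell}. The parameters of a Hellinger ball of radius $\eta$ in $\mathcal Q$ lie in a Euclidean ball of radius $\ell:=(\Lambda\eta^2)^{1/(1+\alpha)}$. A maximal $\ell/(4\Lambda^2)$-separated subset of these parameters has at most $(1+8\Lambda^2)^P$ points, by comparison of volumes. By \eqref{eq:hell}, it is a Hellinger $\eta/2$-net. So the smallest admissible $D$, which depends only on $y'$, is at most $P\log(1+8\Lambda^2)$.

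Define $\widehat x\in B$ by $\widehat Q=Q_{\widehat x}$, and put $\widehat x=0$ for those $y'$ that admit no finite $D$. Using \eqref{eq:hell}, integrating the tail bound, and enlarging $\Lambda$, we conclude that
\[
\E_x\|\widehat x-x\|^2\le\Lambda\,\E_xH(\widehat Q,Q_x)^{4/(1+\alpha)}\le\Lambda\,(P/m)^{2/(1+\alpha)}.
\]

\end{document}
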